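# Multiscale local linear refinement at well separated scales: divergence and a sharp threshold on the edge of the kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Local Polynomial Transform reconstructs a signal through a chain of smoothers with decreasing bandwidths. This paper determines how much the local linear chain can amplify its input when the ratio $\rho$ of successive bandwidths is small, the design density is bounded below, and the grids are fine compared with the bandwidths. The answer depends on the order $k$ to which the kernel vanishes at the edge of its support. For $k<2$, the worst amplification per level is of exact order $\rho^{-\min(1/2,\,4/k-2)}$. It is attained on samples of a parabola, by a density that depends on the bandwidths and is bounded above and below. With the cosine or Epanechnikov kernel, the scaling functions may therefore fail to exist. For $k>2$, the refinement converges once $\rho$ is below a threshold that depends on the kernel alone. We also show that repeated local linear smoothing at a single scale can diverge. Convergence for $k=2$, and for bandwidths that halve at each level, remains open.

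## 1 Introduction

The Multiscale Local Polynomial Transform (MLPT) [Jansen, 2013, Jansen and Amghar, 2017] is a pyramid decomposition for nonequispaced data. Its inverse proceeds from coarse to fine grids, applying one local polynomial smoother at each level. The scaling functions are defined, formally, as limits of this refinement. Jansen and Amghar name two advantages over wavelets that concern us here. The bandwidths are scales that the user may choose, and smoothing avoids the numerical fluctuations of interpolation. This paper asks how far these advantages go.

A single smoothing step is well understood. It is stable on quasi-uniform grids with large enough windows [Wendland, 2001], although it can have a very large variance when a window holds only a few close points [Seifert and Gasser, 1996]. Tapiro-Moshe et al. [2026] give a recent treatment of random samples. For one step, the shape of the kernel is regarded as a minor matter [Fan and Gijbels, 1996].

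Less is known about chains of smoothers. Convergence of least squares subdivision has been proved on equidistant grids, by Dyn et al. [2013] for unweighted linear fits and by López-Ureña and Yáñez [2023] for kernel weighted fits of low degree. On irregular grids there is a theory for interpolating schemes [Daubechies et al., 1999]. We know of no earlier worst case analysis of the MLPT refinement over design densities.

We find that the kernel matters a great deal in a chain. Suppose that it vanishes like $(1-|u|)^k$ at the edge of its support.

- For $k<2$ and every sufficiently small bandwidth ratio, we construct a density, bounded above and below, on which the refinement diverges. With the cosine kernel used by Jansen and Amghar, a parabola of height one is reconstructed on $n$ points with height at least $n^{1/2-\varepsilon}$. The number of points in every window may tend to infinity.
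- For local linear fits, an upper bound matches this growth, up to a constant factor per level, for every $k<2$.
- For local linear fits and $k>2$, a sufficiently small ratio gives convergence for all densities bounded below, on fine enough grids.

The example uses a design that looks the same at all scales around one point. This device is familiar from counterexamples in elliptic regularity [De Giorgi, 1968].

Our results concern small ratios, and we give no numerical value for how small. They cover the heuristic bandwidths of Jansen and Amghar under $M$-fold subsampling with $M$ large. They also cover even–odd subsampling with rapidly decreasing bandwidths. They do not decide the default combination of even–odd subsampling and heuristic bandwidths.

Section 2 fixes the setting. Section 3 constructs the divergent designs, and Section 4 proves the upper bounds. Section 5 treats repeated smoothing at one scale. The concluding section summarises the results by kernel. The proofs of the two main lemmas are in the appendices.

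## 2 Multiscale local polynomial refinement

### 2.1 Reconstruction and scaling functions

Let $\mathcal P$ be the space of polynomials of degree less than $p$, where $p\ge2$. The case $p=2$ is local linear smoothing. At level $j$ we have a grid $\boldsymbol x_j$ of $n_j$ points in $[0,1]$, its empirical probability measure $\mu_j$, and a bandwidth $h_j$. Put

$$\nu_{j,x}(dy)=K\Big(\frac{y-x}{h_j}\Big)\,\mu_j(dy),$$

and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Given $f$, let $\pi_{j,x}\in\mathcal P$ minimise $\|f-\pi\|_{\nu_{j,x}}$. The local polynomial smoother is $S_jf(x)=\pi_{j,x}(x)$. It reproduces $\mathcal P$.

Regard a vector $\boldsymbol s_L$ of coarse coefficients as a function $f_L$ on $\boldsymbol x_L$, and set

$$f_{j+1}=S_jf_j,\qquad j\ge L. \tag{1}$$

The restriction $\boldsymbol s_J$ of $f_J$ to $\boldsymbol x_J$ is the inverse MLPT with zero details. In the notation of Jansen and Amghar [2017], it equals $\mathbf P_{J-1}\cdots\mathbf P_L\boldsymbol s_L$. The scaling functions of level $L$ are the limits of (1) when $\boldsymbol s_L$ is a unit vector. Prefilters do not enter this reconstruction.

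### 2.2 Kernels, scales and designs

**Definition 1** *(edge order) A kernel $K$ has edge order $k\ge0$ if it is even and unimodal, $K(0)=1$, $K(u)=0$ for $|u|\ge1$, and on $(-1,1)$ it is locally Lipschitz with*

$$c(1-|u|)^k\le K(u)\le C(1-|u|)^k,\qquad |K'(u)|\le C(1-|u|)^{k-1}\quad\text{a.e.}$$

**Definition 2** *(separated scales) Let $0<\rho\le1/16$. A $\rho$-sequence is an infinite sequence of bandwidths $h_j\le1/4$ with $\rho\le h_{j+1}/h_j\le2\rho$.*

**Definition 3** *(resolution) Let $\mu$ be a probability measure on $[0,1]$. The grid of level $j$ resolves $\mu$ within $\eta$ if $|\mu_j(I)-\mu(I)|\le\eta h_j$ for every interval $I$ of length at most $4h_j$.*

For example, let $\mu$ have a positive density and distribution function $F$. The quantile grid $F^{-1}(i/n_j)$, $0\le i<n_j$, resolves $\mu$ within $1/(n_jh_j)$. If $n_j=M^j$, then each grid consists of every $M$th point of the next one. The heuristic bandwidths of Jansen and Amghar [2017] are

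$$h_j=h_*\log(n_j)/n_j, \tag{2}$$

with $h_*>0$ a constant. For $M\ge16$ they form a $(1/M)$-sequence, apart from finitely many initial terms, and $1/(n_jh_j)\to0$.

Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and depend only on $K$ and $p$. They may change from line to line.

### 2.3 Comparison of Gram matrices

Suppose that $\mu$ has a density bounded below by $1/\Lambda$, and that the bandwidths form a $\rho$-sequence. Fix $x_0\in[0,1]$ and put

$$B_j=[x_0-2h_j,\,x_0+2h_j]\cap[0,1].$$

**Lemma 1** *There is $\eta_0=\eta_0(K,p,\Lambda)>0$ with the following property. If the grid of level $j$ resolves $\mu$ within $\eta_0$, then for $|x-x_0|\le h_j/2$ and $Q\in\mathcal P$,*

$$c\int_{B_{j+1}}Q^2\,d\mu\ \le\ \|Q\|^2_{\nu_{j,x}}\ \le\ \int_{B_j}Q^2\,d\mu_j\ \le\ 2\int_{B_j}Q^2\,d\mu. \tag{3}$$

**Proof.** Let $\phi$ be either $K((\cdot-x)/h_j)$ or the indicator of $B_j$. Then $\phi\ge c$ at all points of $[0,1]$ within $h_j/4$ of $x_0$, and in particular on $B_{j+1}$. By equivalence of norms on $\mathcal P$, the total variation of $\phi Q^2$ is at most $C\Lambda h_j^{-1}\int\phi Q^2d\mu$. Integration by parts gives

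$$\Big|\int\phi Q^2\,d(\mu_j-\mu)\Big|\le C\Lambda\eta_0\int\phi Q^2\,d\mu .$$

Taking $C\Lambda\eta_0\le1/2$ yields the outer inequalities. The middle one holds because $K\le1$ and $\nu_{j,x}$ is supported in $B_j$. □

For a measure $\nu$, put

$$\kappa_\nu(y)=\max\{Q(y)^2:\ Q\in\mathcal P,\ \|Q\|_\nu=1\}.$$

This is the sum of the squares of an orthonormal basis of $\mathcal P$, so $\int\kappa_\nu\,d\nu=p$. For the restriction of $\mu$ to $B_j$, denote this function by $\kappa_j$, the mass by $m_j$, and the Gram determinant of $1,y,\dots,y^{p-1}$ by $\Delta_j$. Comparison with Lebesgue measure gives

$$h_j/\Lambda\le m_j\le1,\qquad c\Lambda^{-p}h_j^{p^2}\le\Delta_j\le1,\qquad \kappa_j\le C\Lambda/h_j\ \text{ on }B_j. \tag{4}$$

## 3 Designs without scaling functions

### 3.1 The lower bound

For $0\le k\le2$, define

$$g(k)=\begin{cases}1/2,&0\le k\le8/5,\\ 4/k-2,&8/5\le k\le2.\end{cases}$$

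**Theorem 1** *Let $p\ge2$ and let $K$ have edge order $k<2$. There is $\rho_0=\rho_0(K,p)>0$ such that for every $\rho$-sequence with $\rho\le\rho_0$ there is a probability measure $\mu$, with density bounded above and below, that has the following property. If $J>L$, the grids of levels $L,\dots,J$ resolve $\mu$ within $\rho^{20}$, and $f_L(x)=x^p$, then*

$$\min\big(\|\boldsymbol s_J\|_\infty,\ |f_J(1/2)|\big)\ \ge\ c\rho h_L^p\,\big(c\rho^{-g(k)}\big)^{J-L-1}-2. \tag{5}$$

The mechanism has two parts. A close pair of clusters with different values determines a steep slope, which the fit extrapolates towards the point $1/2$. A second, smaller pair lies near that point. The window centred at one member of the second pair just reaches a distant cluster, which suppresses the slope. The window centred at the other member does not. The second pair thus receives a much larger difference of values than the first, and the process repeats at the next level.

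### 3.2 The construction

In this subsection and in Appendix A, translate the domain to $[-1/2,1/2]$ and take $x_0=0$. Put

$$\zeta=\rho^{10},\qquad \tau=H\rho^{g(k)},$$

where $H\ge1$ is a large constant depending on $K$ and $p$. We take $\rho$ small after $H$ is fixed, so that $\rho^{1/2}\le\tau\le1/4$. Define

$$z_i=h_i+(1+\tau/2)(h_{i+2}+h_{i+4}+\cdots).$$

Then $z_i=h_i(1+O(\rho^2))$, and

$$z_i=h_i+z_{i+2}+\tfrac12\tau h_{i+2}. \tag{6}$$

Start from Lebesgue measure multiplied by $\zeta$. For every index $i$ of the bandwidth sequence, add the following masses, each spread uniformly over an interval of length $\zeta h_i$:

- mass $h_i$ on $I_i=[z_i,\,z_i+\zeta h_i]$;
- mass $\rho\tau^{-2}h_i$ on $I_i'=I_i+\tau h_i$;
- mass $\rho^2h_i$ on each of the intervals with left end point $-ah_i/(2p)$, for $a=1,\dots,p-2$.

We call the last intervals *pins*. They use up the extra degrees of freedom when $p>2$.

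For small $\rho$, all these intervals are disjoint, the density lies between $\zeta$ and $\zeta+1/\zeta$, and the total mass $Z$ is at most one. Division by $Z$ gives $\mu$. If the grid of level $j$ resolves $\mu$ within $\zeta^2$, then every subinterval of length $h_j/(2p)$ contains a grid point, so $S_j$ is well defined.

Let $D_j(f)$ be the $\mu_j$-mean of $f$ on $I'_{j+1}$ minus its $\mu_j$-mean on $I_{j+1}$.

**Lemma 2** *There are constants $0<c_1<C_1$ and $H$, depending only on $K$ and $p$, such that the following holds for small $\rho$. Suppose that the grid of level $j$ resolves $\mu$ within $\zeta^2$. Then on $B_{j+1}$, for every bounded $f$,*

$$S_jf=\tau^{-1}D_j(f)\,\Phi_j+O\big(\textstyle\sup_{B_j}|f|\big). \tag{7}$$

*Moreover, some monic polynomial $\Pi_j$ of degree $p$, with all its zeros in the domain, satisfies on $B_{j+1}$*

$$S_j\Pi_j=-\rho h_j^p\big(\widetilde\Phi_j+O(\rho^{1/2})\big). \tag{8}$$

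*Both $\Phi=\Phi_j$ and $\Phi=\widetilde\Phi_j$ satisfy*

$$|\Phi|\le C_1\ \text{on }B_{j+1},\qquad \Phi\le-4c_1\ \text{on }I_{j+2}\cup\{0\},\qquad |\Phi|\le c_1\ \text{on }I'_{j+2}. \tag{9}$$

The proof is in Appendix A.

**Proof of Theorem 1.** Write the initial polynomial as $\Pi_L+Q$, with $Q\in\mathcal P$. Then $|Q|\le2$ on the domain, and $e_j=f_j-Q$ also satisfies (1). We claim that for $L<j\le J$ there are numbers $a_j\ne0$ such that

$$\Big|\frac{e_j}{a_j}\Big|\le2C_1\ \text{on }B_j,\qquad \frac{e_j}{a_j}\le-3c_1\ \text{on }I_{j+1}\cup\{0\},\qquad \Big|\frac{e_j}{a_j}\Big|\le2c_1\ \text{on }I'_{j+1}. \tag{10}$$

By (8) and (9), this holds for $j=L+1$, with $a_{L+1}=-\rho h_L^p$.

Suppose that (10) holds at level $j$. Then $|D_j(e_j)|\ge c_1|a_j|$. Put $a_{j+1}=D_j(e_j)/\tau$. The error in (7) is $O(|a_j|)=O(\tau|a_{j+1}|)$, which is at most $c_1|a_{j+1}|$ for small $\rho$. Hence (9) gives (10) at level $j+1$, and

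$$|a_{j+1}|\ge(c_1/H)\,\rho^{-g(k)}|a_j|.$$

Finally, $|f_J|\ge3c_1|a_J|-2$ on $I_{J+1}\cup\{0\}$. The interval $I_{J+1}$ contains a point of $\boldsymbol x_J$, because $\mu(I_{J+1})\ge\rho h_J>\zeta^2h_J$. □

### 3.3 Consequences for the transform

**Corollary 1** *Let $p\ge2$, let $K$ have edge order $k<2$, let $0<\varepsilon<g(k)$, and take $f_L(x)=x^p$.*

*(a) For every sufficiently large integer $M$ and every $h_*>0$ there is a density, bounded above and below, with the following property. On its quantile grids of sizes $n_j=M^j$, with the bandwidths (2) and any sufficiently large $L$, we have $\|\boldsymbol s_J\|_\infty\ge n_J^{g(k)-\varepsilon}$ for all large $J$. The refinement of at least one scaling function of level $L$ is unbounded at the point $1/2$.*

*(b) There are $\rho$ and a density, bounded above and below, with the following property. Draw $n$ independent points from it and use even–odd subsampling. Take $h_j=\rho^{j-L}/4$, with $J-L$ as large as possible subject to $h_J\ge(\log n)^2/n$. Then $\|\boldsymbol s_J\|_\infty\ge n^{g(k)-\varepsilon}$ with probability tending to one.*

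**Proof.** Take $\rho$ so small that the constant in (5) satisfies $c\ge\rho^{\varepsilon/2}$.

In (a) we have $\rho=1/M$, and the resolution condition holds at all large levels. The last statement follows because $f_J$ is a fixed finite linear combination of the refined unit vectors.

In (b), the sequence of bandwidth values does not depend on $n$, so neither does the density. Even–odd subsampling gives $|\mu_j(I)-\mu_J(I)|\le2/n_j$ for every interval $I$, and $n_jh_j\ge(\log n)^2$. Now apply Bernstein's inequality and a union bound to the intervals with end points in $n^{-1}\mathbb Z$. With probability tending to one, $|\mu_J(I)-\mu(I)|$ is at most a density dependent multiple of $(h_j\log(n)/n)^{1/2}$, for all $j$ and all intervals of length at most $4h_j$. Both errors are $o(h_j)$, uniformly in $j$, so Theorem 1 applies. □

## 4 The choice of the kernel

### 4.1 Matching upper bounds and convergence

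In this section, $\mu$ has a density bounded below by $1/\Lambda$, the bandwidths form a $\rho$-sequence, and all grids in use resolve $\mu$ within the $\eta_0$ of Lemma 1. No upper bound on the density is needed. The letter $A$ denotes constants that may depend on $K,p,\Lambda,\rho$ and $h_L$, but not on $j$, $J$, $x_0$ or the data.

**Theorem 2** *Under these assumptions, let $K$ have edge order $k$.*

*(a) For all $p\ge2$ and $k\ge0$,*

$$\|f_J\|_\infty\le A\,(C\rho^{-1/2})^{J-L}\|\boldsymbol s_L\|_\infty .$$

*(b) For $p=2$ and $k\le2$,*

$$\|f_J\|_\infty\le A\,(C\rho^{-g(k)})^{J-L}\|\boldsymbol s_L\|_\infty .$$

*(c) Let $p=2$, $k>2$ and $0<\beta<1-2/k$. There is $\rho_1=\rho_1(K,\beta)>0$ such that, for $\rho\le\rho_1$, the functions $f_j$ converge uniformly to a function that is Hölder continuous of order $\beta$. Moreover, $\sup_j\|f_j\|_\infty\le A\|\boldsymbol s_L\|_\infty$.*

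The essential point is that $C$ and $\rho_1$ do not depend on the design. The exponent in Theorem 1 is therefore optimal for $p=2$ and all $k<2$, and for all $p\ge2$ when $k\le8/5$.

Part (a) rests on an elementary $L^2$ bound, in the spirit of the design-free bounds for local averages in Stone [1977].

**Proof of Theorem 2(a).** Let $\nu$ be the restriction of $\mu_{j+1}$ to $B_{j+1}$. For $x\in B_{j+1}$ we have $f_{j+1}(x)^2\le\kappa_\nu(x)\|\pi_{j,x}\|_\nu^2$. By (3), and because $\pi_{j,x}$ is an orthogonal projection,

$$\|\pi_{j,x}\|_\nu^2\le2\int_{B_{j+1}}\pi_{j,x}^2\,d\mu\le C\|\pi_{j,x}\|^2_{\nu_{j,x}}\le C\int_{B_j}f_j^2\,d\mu_j .$$

Integrating with respect to $\nu$ gives $\int_{B_{j+1}}f_{j+1}^2d\mu_{j+1}\le C\int_{B_j}f_j^2d\mu_j$. Iteration and (4) yield

$$f_J(x_0)^2\le\kappa_J(x_0)\int_{B_J}\pi_{J-1,x_0}^2\,d\mu\le\Lambda h_J^{-1}C^{J-L}\|\boldsymbol s_L\|_\infty^2 .$$

Since $h_J\ge h_L\rho^{J-L}$ and $x_0$ is arbitrary, (a) follows. □

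### 4.2 Mean squared slopes

Let $p=2$ and $k\ge1$. One smoothing step can increase slopes by a large, design dependent factor. We bound this factor by ratios that telescope over the levels. The quantity to follow is

$$\sigma_j^2=\sup_{|x-x_0|\le h_j/2}\ \frac{\iint\big(f_j(y)-f_j(y')\big)^2\,\nu_{j,x}(dy)\,\nu_{j,x}(dy')}{\iint(y-y')^2\,\nu_{j,x}(dy)\,\nu_{j,x}(dy')} . \tag{11}$$

The quotient is the variance of $f_j$ divided by the variance of the covariate. It is also a weighted mean of squared secant slopes. Put

$$\vartheta=\min(1,2/k),\qquad T_j=(\Delta_j/\Delta_{j+1})^{2/k-\vartheta}\,m_j^{\vartheta}.$$

**Lemma 3** *For $p=2$, $k\ge1$ and distinct $y,y'\in B_{j+1}$,*

$$\Big(\frac{f_{j+1}(y)-f_{j+1}(y')}{y-y'}\Big)^2\le C\sigma_j^2\,T_j\,\min\big(\kappa_{j+1}(y),\kappa_{j+1}(y')\big)^{\vartheta}. \tag{12}$$

The proof is in Appendix B.

**Proof of Theorem 2(b) and (c).** By (a), we may assume $k\ge1$. Let $\nu=\nu_{j+1,x}$ with $|x-x_0|\le h_{j+1}/2$, and let $|\nu|$ be its mass. By (3), $\kappa_{j+1}\le2\kappa_\nu$ and $|\nu|\ge cm_{j+2}$.

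Let $Y,Y'$ be independent with law $\nu/|\nu|$, and let $U,U'$ be their standardised versions. Then $\kappa_\nu(Y)=(1+U^2)/|\nu|$. In (11), the squared secant slope between $Y$ and $Y'$ has weight $(U-U')^2/2$. Since $(U-U')^2\le4\max(U^2,U'^2)$,

$$E\Big[\tfrac12(U-U')^2\big(1+\min(U^2,U'^2)\big)\Big]\le1+2E[U^2U'^2]=3 .$$

Averaging (12) and applying Jensen's inequality therefore gives

$$\sigma_{j+1}^2\le C\Big(\frac{\Delta_j}{\Delta_{j+1}}\Big)^{2/k-\vartheta}\Big(\frac{m_j}{m_{j+2}}\Big)^{\vartheta}\sigma_j^2 .$$

Both ratios telescope. By (3) and (4), $\sigma_L\le A\|\boldsymbol s_L\|_\infty$. Normalising to $\|\boldsymbol s_L\|_\infty=1$, we obtain

$$\sigma_j^2\,T_j\le AC^{j-L}\,\Delta_{j+1}^{\vartheta-2/k}\,m_{j+1}^{-\vartheta}.$$

Insert this in (12) and use (4). Since $x_0$ is arbitrary, the Lipschitz constant on $[0,1]$ satisfies, for $j>L$,

$$h_j\operatorname{Lip}(f_j)\le AC^{j-L}h_j^{\alpha},\qquad \alpha=1+\vartheta-\frac4k=\begin{cases}2-4/k,&k\le2,\\ 1-2/k,&k\ge2.\end{cases} \tag{13}$$

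The fitted line passes through the weighted centroid of the data, and its slope is at most $\operatorname{Lip}(f_j)$ in absolute value. Hence

$$\|f_{j+1}-f_j\|_\infty\le2h_j\operatorname{Lip}(f_j). \tag{14}$$

Summing (14), and using (a) for $f_{L+1}$, proves (b) for $8/5\le k\le2$. For smaller $k$, (b) is contained in (a).

For (c), choose $\rho_1$ with $C(2\rho_1)^{\alpha-\beta}\le1$. Then (13) gives $\operatorname{Lip}(f_j)\le Ah_j^{\beta-1}$. By (14), the $f_j$ are uniformly bounded by $A$ and have a uniform limit $f$, with $\|f-f_j\|_\infty\le Ah_j^\beta$. For $h_{j+1}<|y-y'|\le h_j$, these bounds give $|f(y)-f(y')|\le Ah_j^\beta\le A|y-y'|^\beta$. □

### 4.3 Higher orders

For $p>2$ we do not know the exact threshold, but a sufficiently flat edge still works.

**Proposition 1** *Let $K(u)=(1-u^2)_+^k$ with $k>p^2$. Under the assumptions of this section, there is $\rho_2=\rho_2(K,p)>0$ such that (1) converges uniformly for $\rho\le\rho_2$.*

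**Proof.** We use the representation of a least squares fit as an average of interpolants [Jacobi, 1841]. For a set $T$ of $p$ grid points in $B_j$, let $\ell_T\in\mathcal P$ interpolate $f_j$ on $T$, let $V_T$ be the Vandermonde determinant, and put

$$w_T(x)=n_j^{-p}V_T^2\prod_{t\in T}K\big((t-x)/h_j\big),\qquad W=\sum_Tw_T .$$

By Cramer's rule and the Cauchy–Binet formula, for $x\in B_{j+1}$ the number $W(x)$ is the Gram determinant of $\nu_{j,x}$, and

$$f_{j+1}-f_j=\sum_T\frac{w_T}{W}\,(\ell_T-f_j).$$

By (3), $W\ge c\Delta_{j+1}$ and $n_j^{-p}\sum_TV_T^2\le C\Delta_j$. For $r\le p$ we have $|K^{(r)}|\le CK^{1-r/k}$. Hölder's inequality then gives $\sum_T|w_T^{(r)}|\le Ch_j^{-r}W(\Delta_j/\Delta_{j+1})^{r/k}$. By the quotient rule,

$$\sum_T\big|(w_T/W)^{(r)}\big|\le Ch_j^{-r}(\Delta_j/\Delta_{j+1})^{r/k}.$$

For $j>L$, put $F_j=\sup_{B_j}|f_j^{(p)}|$. By Rolle's theorem, $|(\ell_T-f_j)^{(r)}|\le Ch_j^{p-r}F_j$ on $B_j$. The Leibniz rule now yields $F_{j+1}\le C(\Delta_j/\Delta_{j+1})^{p/k}F_j$. Since $F_{L+1}\le A\|\boldsymbol s_L\|_\infty$, telescoping and (4) give

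$$|f_{j+1}(x_0)-f_j(x_0)|\le Ch_j^pF_j\le AC^{j-L}h_j^{p-p^3/k}\|\boldsymbol s_L\|_\infty .$$

The exponent of $h_j$ is positive, so these bounds are summable for small $\rho$. □

## 5 Repeated smoothing at a single scale

Jansen and Amghar [2017, Section 2.3] observe that refinement followed by coarsening is not a projection, and describe its repetition as smoothing all non-polynomial inputs. When the coarsening is plain subsampling, this operation is the matrix of $S_j$ on $\boldsymbol x_j$. Negative eigenvalues of kernel smoothers are known to make iterated bias correction diverge [Cornillon et al., 2008]. For local linear fits, the powers of the smoother itself can diverge, however flat the edge is.

**Proposition 2** *Let $p=2$ and let $K$ have edge order $k>0$. There are a bandwidth and a density, bounded above and below, such that the smoothing matrix has a real eigenvalue larger than $1.03$ on every grid whose empirical measure is sufficiently close to that design in the weak topology.*

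**Proof.** After an affine change of variable, take bandwidth one and the domain $[-3\varepsilon,\,1+3\varepsilon/2]$. First consider unit masses at $-3\varepsilon,\varepsilon,2\varepsilon$ and masses $H$ at $1$ and $1+3\varepsilon/2$. The windows centred at the three light points contain zero, one and two heavy points, respectively.

Let $H\to\infty$ and then $\varepsilon\to0$. At the last three points, the fit becomes the line through the two heavy observations. The limit of the $5\times5$ smoothing matrix is thus block triangular, and its lower block has eigenvalues $0,1,1$. The first row becomes the ordinary least squares fit at $-3$ on the points $-3,1,2$. The second row becomes the mean of the three light observations. The upper block is therefore

$$\begin{pmatrix}41/42&5/42\\ 1/3&1/3\end{pmatrix}.$$

Its characteristic polynomial $t^2-\frac{55}{42}t+\frac27$ is negative at $t=1.03$. Fix $\varepsilon$ and $H$ for which the smoothing matrix $S$ satisfies $\det(I-S/1.03)<0$, and normalise the design to mass one.

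For a design measure $\mu$, write $Sf(x)=\int s_\mu(x,y)f(y)\,\mu(dy)$. Every point of the domain is within $3/4$ of at least two of the five atoms. So, near the atomic design, $s_\mu$ is a continuous function that depends continuously, in the uniform norm, on $\mu$ in the weak topology. By Hadamard's inequality, the Fredholm series

$$\det(I-tS)=\sum_{r\ge0}\frac{(-t)^r}{r!}\int\det\big[s_\mu(y_a,y_b)\big]_{a,b\le r}\,d\mu^{\otimes r}$$

is then weakly continuous in $\mu$. It is negative at $t=1/1.03$ on an open set of designs, which contains densities bounded above and below. For a grid it is the ordinary determinant, and it equals one at $t=0$. It therefore vanishes at some $t\in(0,1/1.03)$. □

## 6 Conclusions

### 6.1 Summary of the results

The table describes local linear refinement with a small bandwidth ratio $\rho$, in the worst case over densities bounded below, on sufficiently fine grids.

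| Edge order | Examples | Worst behaviour |
|---|---|---|
| $0\le k\le8/5$ | uniform, triangular, cosine, Epanechnikov | growth of exact order $\rho^{-1/2}$ per level |
| $8/5<k<2$ | $(1-u^2)_+^k$ | growth of exact order $\rho^{2-4/k}$ per level |
| $k=2$ | biweight | growth per level bounded independently of $\rho$ |
| $k>2$ | tricube, triweight | uniform convergence to a Hölder continuous function |

### 6.2 Discussion

The heuristic bandwidth (2) is chosen so that windows contain enough points. Corollary 1 shows that well filled windows do not ensure the existence of scaling functions, even on quasi-uniform grids. For local linear fits at well separated scales, replacing the cosine kernel by the tricube kernel removes the divergence without changing the windows.

The densities of Theorem 1 are worst cases. They are tuned to the bandwidths, they oscillate at every scale near one point, and the ratio of their upper and lower bounds is a power of $1/\rho$. We make no claim of divergence for a fixed smooth density.

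Three questions remain open: convergence for $k=2$, the exact threshold for $p\ge3$, which lies between $2$ and $p^2$, and convergence for bandwidth ratio $1/2$.

## A Proof of Lemma 2

The implied constants below do not depend on $H$, as long as $\rho^{1/2}\le\tau\le1/4$.

**The rescaled design.** Divide all positions by $h_j$ and multiply $\mu_j$ by $Z/h_j$. Call the resulting measure $\lambda$. This does not change the fit. The set $B_{j+1}$ is now contained in $G=[-4\rho,4\rho]$. For $x\in G$, put $\nu(dy)=K(y-x)\lambda(dy)$.

The window at $x$ misses $I_j'$, since $\tau>4\rho$, and it misses all intervals of index below $j$. By the resolution condition, the part of $\lambda$ that it can meet consists of the following.

- The interval $E=I_j/h_j$, of length $\zeta$ and mass $\asymp1$, with left end point $z=1+O(\rho^2)$.
- The $p-2$ pins of index $j$, each of length $\zeta$ and mass $\asymp\rho^2$.
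- The pair $I=I_{j+1}/h_j$ and $I'=I'_{j+1}/h_j$, contained in $G$, with masses $\asymp\rho$ and $\asymp\rho^2/\tau^2$, and at mutual distance $d\asymp\tau\rho$.
- Further mass $O(\rho^2)$ in $G$, and mass $O(\zeta)$ elsewhere.

Let $\bar y\asymp\rho$ be the $\lambda$-barycentre of $I\cup I'$, and put

$$\bar m=\frac{\lambda(I)\lambda(I')}{\lambda(I)+\lambda(I')}\asymp\frac{\rho^2}{\tau^2}.$$

The pair has second moment $\bar md^2+O(\zeta)\asymp\rho^4$ about $\bar y$. Therefore

$$\int_G(y-\bar y)^2\,d\lambda\asymp\rho^4,\qquad \int_G(y-\bar y)\,d\lambda=O(\rho^3). \tag{15}$$

Write $w=w(x)=\nu(E)$, so that $0\le w\le C$.

**The Gram matrix.** Let $q_0,\dots,q_{p-1}$ be the Lagrange basis of $\mathcal P$ for the nodes $z$, $\bar y$ and the left end points of the pins, in this order. The nodes are separated by a constant, so the basis has bounded coefficients. On $G$ we have $q_a(y)=O(|y-\bar y|)$ for $a\ne1$. Also $q_0(y)=(y-\bar y)r(y)$, where $r$ is positive and $r\asymp1$ on $G$.

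Let $\Gamma_{ab}=\int q_aq_b\,d\nu$. Up to $O(\zeta)$, the interval $E$ and each pin contribute only to their own diagonal entry. On $G$, the kernel weight is Lipschitz and $\asymp1$. By (15),

$$\Gamma_{00}\asymp\rho^4+w,\qquad \Gamma_{11}\asymp\rho,\qquad \Gamma_{aa}\asymp\rho^2\quad(a\ge2).$$

For $a\ne1$, the integrand of $\Gamma_{a1}$ with respect to $\lambda$ is, on $G$, the product of $y-\bar y$ and a bounded Lipschitz function. So (15) gives $\Gamma_{a1}=O(\rho^3)$. All other off-diagonal entries are $O(\rho^4)$. Hence

$$\Gamma_{ab}/\sqrt{\Gamma_{aa}\Gamma_{bb}}=O(\rho^{1/2}),\qquad a\ne b .$$

Put $b_a=\int q_af\,d\nu$, $\hat b_a=b_a/\sqrt{\Gamma_{aa}}$ and $\hat q_a=q_a(x)/\sqrt{\Gamma_{aa}}$. Inverting the normalised Gram matrix gives

$$S_jf(x)=\sum_a\hat q_a\hat b_a+O\big(\rho^{1/2}|\hat q|\,|\hat b|\big), \tag{16}$$

where

$$\hat q_0=O(\rho/\sqrt{\Gamma_{00}}),\qquad \hat q_1=O(\rho^{-1/2}),\qquad \hat q_a=O(1)\quad(a\ge2).$$

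**Bounded data.** Let $|f|\le1$ on $[-2,2]$. By (15) and the list of masses,

$$\begin{aligned}b_0&=K(\bar y-x)\,r(\bar y)\int_{I\cup I'}(y-\bar y)f\,d\lambda+O(\rho^3+w)\\ &=K(\bar y-x)\,r(\bar y)\,\bar m\,d\,D_j(f)+O(\rho^3+w).\end{aligned}$$

Here $\bar md\asymp\rho^3/\tau\le\rho^{5/2}$, so $\hat b_0=O(\rho^{1/2}+\sqrt{\Gamma_{00}})$. Also $b_1=O(\rho)$, and $b_a=O(\rho^2)$ for $a\ge2$. The terms with $a\ge1$ in (16) are thus $O(1)$. Since $c\rho^4\le\Gamma_{00}\le C$,

$$|\hat q|\,|\hat b|\le C\big(\rho/\sqrt{\Gamma_{00}}+\rho^{-1/2}\big)\big(\rho^{1/2}+\sqrt{\Gamma_{00}}\big)\le C\rho^{-1/2},$$

so the remainder in (16) is $O(1)$ as well. The error in $b_0$ contributes $O\big(\rho(\rho^3+w)/\Gamma_{00}\big)=O(1)$. This proves (7), with

$$\Phi_j(x)=\theta(x)\,\frac{x-\bar y}{\rho}\,\frac{\rho^4}{\rho^4+w(x)}, \tag{17}$$

for some function $\theta$ with $c\le\theta\le C$.

**Polynomial data.** Take $f(y)=(y-z)q_0(y)$. This polynomial vanishes at all $p$ nodes, and its leading coefficient is positive and $\asymp1$. By (15), $\|f\|_\nu=O(\rho^2)$, whence $|\hat b|=O(\rho^2)$. Moreover,

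$$-b_0=\int(z-y)\,q_0(y)^2\,\nu(dy)\asymp\rho^4 .$$

As $|\hat q|=O(1/\rho)$, equation (16) gives $S_jf(x)=q_0(x)b_0/\Gamma_{00}+O(\rho^{3/2})$. Dividing by the leading coefficient and undoing the rescaling gives (8), with $\widetilde\Phi_j$ again of the form (17).

**The edge of the window.** The first bound in (9) is immediate from (17).

For $x$ in $I_{j+2}/h_j$, and for $x=0$, equation (6) gives $x+1<z$. Hence $w(x)=0$. At these points $\bar y-x\asymp\rho$, which gives the second bound with a constant $c_1$ independent of $H$.

For $x\in I'_{j+2}/h_j$ and $y\in E$, equation (6) gives

$$1-|y-x|\ge\tfrac12\tau\rho^2-\zeta\ge\tfrac14\tau\rho^2 .$$

Therefore

$$w(x)/\rho^4\ge cH^k\rho^{k(g(k)+2)-4}.$$

The exponent of $\rho$ is nonpositive, by the definition of $g$. The right side can thus be made larger than any given constant, by taking $H$ large if $k>0$, or $\rho$ small if $k=0$. With (17), this gives the third bound in (9). □

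## B Proof of Lemma 3

Write $h=h_j$, $f=f_j$ and $\pi_x=\pi_{j,x}$. Fix $x\in B_{j+1}$, and put $\nu=\nu_{j,x}$,

$$N=\min_a\int(y-a)^2\,\nu(dy),\qquad R=\max_{Q\in\mathcal P\setminus\{0\}}\frac{\int_{B_j}Q^2\,d\mu_j}{\|Q\|_\nu^2}\ \ge1 .$$

**Two bounds on $R$.** The eigenvalues of the Gram matrix of $\mu$ on $B_j$, relative to that on $B_{j+1}$, are at least one. The largest is therefore at most their product, and (3) gives

$$R\le C\Delta_j/\Delta_{j+1}. \tag{18}$$

With $\bar y$ the mean of $\nu$, we have $\kappa_\nu(y)=1/|\nu|+(y-\bar y)^2/N$ and $N\le h^2|\nu|$. Hence

$$\kappa_\nu\le Ch^2/N\ \text{ on }B_j,\qquad R\le Cm_jh^2/N. \tag{19}$$

**Small shifts of the window.** Let $\delta=c_0R^{-1/k}$, where $c_0\le1/4$ is a small constant. Put $K_\pm(u)=K(u\mp\delta)$ and $\nu_\pm=\nu_{j,x\pm\delta h}$. The shifted centres are within $h/2$ of $x_0$, so they are included in the supremum (11). Definition 1 gives

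$$\max(K,K_\pm)\le C\min(K,K_\pm)+C\delta^k,\qquad |K'|\le C\delta^{-1}(K+K_++K_-). \tag{20}$$

For the second inequality, use the term $K$ where $1-|u|\ge\delta$. Elsewhere in the support, $|K'|\le C\delta^{k-1}$ because $k\ge1$, and one of $K_\pm$ is at least $c\delta^k$.

For $Q\in\mathcal P$, we have $\delta^k\int_{B_j}Q^2d\mu_j\le c_0^k\|Q\|_\nu^2$. Integrate the first inequality in (20) against $Q^2d\mu_j$, and take $c_0$ small enough to absorb its last term. This gives

$$\|Q\|_{\nu_\pm}\le C\|Q\|_{\nu\wedge\nu_\pm}\le C\|Q\|_\nu, \tag{21}$$

where $\nu\wedge\nu_\pm$ is the minimum of the two measures.

Let $a_\pm$ be the $\nu_\pm$-mean of $f$. By (11) and (21),

$$\|f-\pi_x\|_\nu^2\le\sigma_j^2N,\qquad \|f-a_\pm\|_{\nu_\pm}^2\le C\sigma_j^2N .$$

Applying (21) to $\pi_x-a_\pm$, we find

$$\|\pi_x-a_\pm\|_{\nu_\pm}\le C\big(\|f-\pi_x\|_\nu+\|f-a_\pm\|_{\nu_\pm}\big).$$

With $\nu^*=\nu+\nu_++\nu_-$, it follows that

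$$\|f-\pi_x\|_{\nu^*}^2\le C\sigma_j^2N. \tag{22}$$

**The derivative of the fitted line.** Since $K$ is Lipschitz, so is the map $x\mapsto\pi_x$. Denote its derivative by $\dot\pi_x\in\mathcal P$. Differentiating the normal equations gives, for almost every $x$ and all $Q\in\mathcal P$,

$$\int\dot\pi_x\,Q\,d\nu=-\frac1h\int K'\Big(\frac{y-x}{h}\Big)(f-\pi_x)(y)\,Q(y)\,\mu_j(dy).$$

Take $Q=\dot\pi_x$. By (20) and the Cauchy–Schwarz inequality,

$$\|\dot\pi_x\|_\nu^2\le C(h\delta)^{-1}\|f-\pi_x\|_{\nu^*}\|\dot\pi_x\|_{\nu^*}.$$

By (21) and (22), $\|\dot\pi_x\|_\nu^2\le C\sigma_j^2R^{2/k}N/h^2$.

Now let $y\in B_{j+1}$. By (19), $N\kappa_\nu(y)/h^2\le C$, so this quantity is at most a constant times its power $\vartheta$. Hence

$$\dot\pi_x(y)^2\le C\sigma_j^2R^{2/k}\,\frac{N\kappa_\nu(y)}{h^2}\le C\sigma_j^2R^{2/k-\vartheta}\Big(\frac{RN}{h^2}\,\kappa_\nu(y)\Big)^{\vartheta}.$$

By (3), $\kappa_\nu\le C\kappa_{j+1}$. Together with (18) and (19), this gives a bound that does not depend on $x$:

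$$\dot\pi_x(y)^2\le C\sigma_j^2\,T_j\,\kappa_{j+1}(y)^{\vartheta}. \tag{23}$$

**Secant slopes.** For $y,y'\in B_{j+1}$,

$$f_{j+1}(y')-f_{j+1}(y)=\pi_{y'}(y')-\pi_{y'}(y)+\int_y^{y'}\dot\pi_x(y)\,dx .$$

The slope of $\pi_{y'}$ is at most $\sigma_j$ in absolute value, by the Cauchy–Schwarz inequality. Also $T_j\kappa_{j+1}(y)^\vartheta\ge1$, because $\kappa_{j+1}\ge1/m_{j+1}$. So (23) bounds the squared secant slope by $C\sigma_j^2T_j\kappa_{j+1}(y)^\vartheta$. Exchanging $y$ and $y'$ and taking the smaller bound proves (12). □
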